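# The Optimal Convergence Rate for Monotone Variational Inequalities under a One-Sided Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection and contraction methods of He are built on the condition

$$0\le [F(u)-F(v)]^T(u-v)\le \ell\|u-v\|^2,\qquad \forall u,v\in\mathbb R^n,$$

which does not imply Lipschitz continuity. We determine what this generality costs. Suppose that the feasible set lies in a ball of radius $R$ on which $\|F\|\le MR$, where $M\ge\ell$. With $N$ evaluations of $F$, a suitably scaled projection and contraction method reaches a gap of order $(M+\ell\ln N)R^2/N$. When the feasible set is the ball and the dimension is large enough, no deterministic or randomized method has a better worst-case order. Thus the rate $1/N$ of the Lipschitz theory is lost by exactly one logarithm.

**Key Words.** Variational inequality, Monotone operator, One-sided Lipschitz condition, Projection and contraction, Oracle complexity.

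**AMS Classification.** 90C33, 90C60, 65K15.

## 1. Introduction

Let $B=\{u\in\mathbb R^n:\|u\|\le R\}$, and let $\Omega\subset B$ be nonempty, closed and convex. Given $F:\mathbb R^n\to\mathbb R^n$, we look for a point $u^*$ with

$$u^*\in\Omega,\qquad F(u^*)^T(u-u^*)\ge0,\qquad\forall u\in\Omega. \tag{1}$$

Rates of convergence for (1) are usually proved for monotone Lipschitz mappings, for which the optimal error after $N$ evaluations has order $1/N$ [8], [9], [11]. The projection and contraction (PC) methods of He [4] were introduced under the weaker condition

$$0\le [F(u)-F(v)]^T(u-v)\le \ell\|u-v\|^2,\qquad \forall u,v\in\mathbb R^n. \tag{2}$$

For a gradient mapping, (2) implies Lipschitz continuity with constant $\ell$. In general it restricts only the symmetric part of the Jacobian. We ask whether the rate $1/N$ survives under (2).

Every skew-symmetric linear mapping satisfies (2), so the size of $F$ must be fixed as well. For $0<\ell\le M$, let $\mathcal F(\ell,M)$ be the class of mappings that satisfy (2) and

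$$\|F(u)\|\le MR,\qquad\forall u\in B. \tag{3}$$

The error of a point $v\in\Omega$ is measured by

$$\operatorname{Gap}(v)=\sup_{w\in\Omega}F(w)^T(v-w)\quad\text{or}\quad \operatorname{Res}(v)=\operatorname{dist}\bigl(0,F(v)+N_\Omega(v)\bigr), \tag{4}$$

where $N_\Omega$ is the normal cone. We prove that the best bounds on $\mathcal F(\ell,M)$ which hold for all $n$ and $\Omega$ have the orders

$$\frac{(M+\ell\ln N)R^2}{N}\quad\text{and}\quad\frac{(M+\ell\ln N)R}{N},$$

respectively. The main part is the lower bound. It holds on $\Omega=B$, for all deterministic methods if $n\ge3N+1$ and for all randomized methods if $n$ is sufficiently large.

All norms are Euclidean, and $P_\Omega$ is the projection on $\Omega$. We write $\mathbf e_j$ for the $j$th unit vector, $x_{(j)}$ for the $j$th coordinate of $x$, and $\mathbf 1$ for the vector of ones.

## 2. Some Basic Inequalities

If $v,w\in\Omega$ and $a\in F(v)+N_\Omega(v)$, monotonicity gives

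$$F(w)^T(v-w)\le a^T(v-w),\qquad\text{and hence}\qquad 0\le\operatorname{Gap}(v)\le2R\operatorname{Res}(v). \tag{5}$$

The first lemma measures how far a mapping in $\mathcal F(\ell,M)$ can be from a Lipschitz mapping. For $0<r\le3R$ denote

$$L(r)=16M+3\ell\ln(3R/r).$$

**Lemma 1.** *Every $F\in\mathcal F(\ell,M)$ satisfies*

$$\|F(x+h)+F(x-h)-2F(x)\|\le4\ell\|h\|,\qquad\forall x,h\in\mathbb R^n, \tag{6}$$

*and, for $0<r\le3R$,*

$$\|F(u)-F(v)\|\le L(r)\max\{r,\|u-v\|\},\qquad\forall u\in2B,\ v\in B. \tag{7}$$

*Proof.* Let $q(u,v)$ be the middle expression in (2), and let $\Delta$ be the vector on the left of (6). For any $y$, expansion gives

$$\Delta^T(y-x)=\tfrac12q(x+h,x-h)+2q(y,x)-q(y,x+h)-q(y,x-h).$$

The right side is at most $2\ell\|h\|^2+2\ell\|y-x\|^2$. Taking $y-x$ of length $\|h\|$ in the direction of $\Delta$, we get (6).

With $h=x$, (6) yields $\|F(2x)\|\le2\|F(x)\|+\|F(0)\|+4\ell\|x\|$. Hence $\|F\|\le7MR$ on $2B$ and $\|F\|\le23MR$ on $4B$.

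Fix $v\in B$ and a unit vector $h$, and put $f(t)=\|F(v+th)-F(v)\|/t$. Then $f(t)\le16M$ for $3R/2<t\le3R$, while (6) gives $f(t)\le f(2t)+2\ell$. Therefore

$$f(t)\le16M+2\ell\log_2(3R/t)\le L(t),\qquad 0<t\le3R.$$

On this interval $L(t)$ decreases and $tL(t)$ increases, so (7) follows. □

In particular, $F$ is continuous on $B$, and (1) has a solution. The second lemma is a discrete inequality of Hardy's type, proved by Schur's test. It is needed for the lower bound.

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_p\in[0,1]$ and $s_i=1+\sum_{j>i}\zeta_j^2$. For all $b_1,\dots,b_p\ge0$,*

$$\sum_{1\le i<j\le p}\zeta_i\zeta_j\,s_i^{-3/4}s_j^{-1/4}\,b_ib_j\le9\sum_{i=1}^pb_i^2. \tag{8}$$

*Proof.* Twice the general term is at most

$$b_i^2s_i^{-1/4}\cdot\zeta_j^2s_j^{-3/4}+b_j^2s_j^{1/4}\cdot\zeta_i^2s_i^{-5/4}.$$

Since $s_{j-1}=s_j+\zeta_j^2\le2s_j$, we have $\zeta_j^2s_j^{-a}\le2^a\int_{s_j}^{s_{j-1}}s^{-a}\,ds$ for $a>0$. Thus

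$$\sum_{j>i}\zeta_j^2s_j^{-3/4}\le4\cdot2^{3/4}s_i^{1/4},\qquad \sum_{i<j}\zeta_i^2s_i^{-5/4}\le4\cdot2^{5/4}s_j^{-1/4}.$$

It remains to note that $2(2^{3/4}+2^{5/4})<9$. □

## 3. Methods under the One-Sided Condition

For $\beta>0$ and an iterate $u^k$, the quantities used in [4] are

$$v^k=P_\Omega[u^k-\beta F(u^k)],\qquad e^k=u^k-v^k,\qquad d^k=e^k-\beta[F(u^k)-F(v^k)]. \tag{9}$$

Note that $d^k/\beta\in F(v^k)+N_\Omega(v^k)$. We use He's iteration with the matrix $G=I$, together with the averaging of [1] and a stopping test.

**PC Method with Averaging.**

Let $\gamma\in(0,2)$, $0<\beta\le1/(2\ell)$, $K\ge1$, $r=R/(4K)$ and $u^0=0$. For $k=0,\dots,K-1$, stop and return $v^k$ if $\|e^k\|\le r$. Otherwise set

$$u^{k+1}=u^k-\gamma\rho_kd^k,\qquad\rho_k=\frac{(e^k)^Td^k}{\|d^k\|^2}. \tag{10}$$

If the test is never met, return $\sum_k\rho_kv^k/\sum_k\rho_k$.

**Theorem 1.** *For $F\in\mathcal F(\ell,M)$, this method uses at most $2K$ evaluations and returns a point $v\in\Omega$ with*

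$$\operatorname{Gap}(v)\le\Bigl(\frac1\beta+\beta L^2\Bigr)\frac{R^2}{\gamma K},\qquad L=16M+3\ell\ln(12K). \tag{11}$$

*For $\beta=1/L$ the bound is $2LR^2/(\gamma K)$.*

*Proof.* The two sides of (2) give

$$(e^k)^Td^k\ge\tfrac12\|e^k\|^2,\qquad\|d^k\|^2\le\|e^k\|^2+\beta^2\|F(u^k)-F(v^k)\|^2.$$

For $w\in\Omega$, it follows from (10) and (5) that

$$\begin{aligned}\|u^{k+1}-w\|^2&=\|u^k-w\|^2-2\gamma\rho_k(d^k)^T(v^k-w)-\gamma(2-\gamma)\rho_k(e^k)^Td^k\\&\le\|u^k-w\|^2-2\gamma\beta\rho_kF(w)^T(v^k-w).\end{aligned} \tag{12}$$

Taking $w=u^*$ shows that all $u^k$ lie in $2B$. Since $L=L(r)$, (7) gives

$$\|d^k\|^2\le(1+\beta^2L^2)\max\{r,\|e^k\|\}^2.$$

If the method stops at $k$, then (5) yields $\operatorname{Gap}(v^k)\le2Rr(1+\beta^2L^2)^{1/2}/\beta$, which implies (11). Otherwise $\rho_k\ge1/[2(1+\beta^2L^2)]$ for every $k$, and (11) follows by summing (12). □

For a fixed $\beta$, as in [4], the bound (11) has order $\ln^2K/K$. Logarithms enter because the steplength need not be bounded below under (2).

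To see this, take $\Omega=\mathbb R^2=\mathbb C$, which is allowed in [4], and

$$F(u)=\tfrac13u\,(1+\mathrm i\ln|u|),\qquad F(0)=0.$$

If $h$ makes the angle $\vartheta$ with $u\ne0$, then $h^TF'(u)h=\frac13(1+\sin\vartheta\cos\vartheta)|h|^2$. So (2) holds with $\ell=\frac12$. Run (10) with $\beta=\gamma=1$ from any $u^0\neq0$. We have $d^k=F(v^k)$ and $v^k=\frac13u^k(2-\mathrm i\ln|u^k|)$, so that $|e^k|\le|v^k|$ and

$$\rho_k\le|e^k|/|d^k|\le3(1+\ln^2|v^k|)^{-1/2}.$$

No iterate is zero, because $(d^k)^Tu^{k+1}=F(v^k)^Tv^k>0$. Each step lowers $|u^k|^2$ by at least $\rho_k(e^k)^Td^k$, which is a positive continuous function of $u^k\neq0$. Hence $u^k\to0$ and $\rho_k\to0$. The remark after Theorem 1 of [4], that the steplength is bounded below, therefore needs a further assumption such as Lipschitz continuity.

For the residual we use the anchored extragradient scheme of [7] and [2], with a steplength taken from Lemma 1.

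**Anchored Method.**

Let $K\ge1$, $r=RK^{-3/2}$, $\beta=1/L(r)$ and $v^0=a^0=0$. For $k=0,\dots,K-1$, with $\theta_k=k/(k+1)$, set

$$\begin{aligned}u^k&=\theta_k(v^k-a^k),&v^{k+1}&=P_\Omega[\theta_kv^k-\beta F(u^k)],\\ b^k&=\theta_kv^k-v^{k+1},&a^{k+1}&=b^k-\beta[F(u^k)-F(v^{k+1})].\end{aligned} \tag{13}$$

**Theorem 2.** *For $F\in\mathcal F(\ell,M)$, the anchored method uses at most $2K$ evaluations, and*

$$\operatorname{Res}(v^K)\le3\,[16M+3\ell\ln(3K^{3/2})]\,R/K.$$

*Proof.* For $k\ge1$ we have $a^k/\beta\in F(v^k)+N_\Omega(v^k)$. Put $V_k=\|ka^k+v^k\|^2-\|v^k\|^2$. From

$$k(v^{k+1}-v^k)=-v^{k+1}-(k+1)b^k,\qquad(k+1)(v^{k+1}-v^k)=-v^k-(k+1)b^k$$

we obtain

$$\begin{aligned}&V_{k+1}-V_k+2k(k+1)(a^{k+1}-a^k)^T(v^{k+1}-v^k)\\&\qquad=(k+1)^2\bigl(\|a^{k+1}-b^k\|^2-\|b^k-\theta_ka^k\|^2\bigr)\\&\qquad=(k+1)^2\bigl(\beta^2\|F(u^k)-F(v^{k+1})\|^2-\|u^k-v^{k+1}\|^2\bigr).\end{aligned} \tag{14}$$

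We show by induction that $V_k\le kR^2/K$. If this holds for some $k<K$, then $\|ka^k+v^k\|\le\sqrt2R$. So $u^k=v^k-(ka^k+v^k)/(k+1)$ lies in $2B$ (for $k=0$ it is zero). By (7), the right side of (14) is at most $K^2r^2=R^2/K$. The inner product term on the left is nonnegative by monotonicity, which completes the induction. Finally, $V_K\le R^2$ gives $K\|a^K\|\le(1+\sqrt2)R$. □

## 4. A Hard Mapping

Let $\Pi_k$ be the projection of $\mathbb R^D$ on its first $k$ coordinates, with $\Pi_0=0$. We call a Lipschitz mapping $H:\mathbb R^D\to\mathbb R^D$ a *chain* if

$$H(\Pi_{k-1}x)\in\operatorname{range}\Pi_k,\qquad\forall x\in\mathbb R^D,\quad k=1,\dots,D.$$

An evaluation of a chain thus discloses at most one new coordinate.

**Theorem 3.** *Let $\lambda\ge2$ and $N\ge\exp(404\lambda)$ be integers. There are a dimension $D\in[N+1,2N]$, a chain $H$ on $\mathbb R^D$ and a vector $w$ such that*

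(a) $0\le[H(x)-H(y)]^T(x-y)\le14\|x-y\|^2$ *for all $x,y$;*

(b) $\|H(x)\|\le14\|w\|$ *whenever $\|x\|\le\|w\|$;*

(c) $\|w\|^2\le3N$, $\ w_{(D)}=\lambda$, *and* $H(w)=-\mathbf e_D$;

(d) *$H$ has Lipschitz constant at most $14\lambda$.*

A skew-symmetric tridiagonal matrix with entries of size $\lambda$ can provide everything except (b). Its large entries, however, are needed only near the last nonzero coordinate of $x$. We cut the coordinates into blocks, and slowly remove the large part of each block as the *later* blocks grow. A symmetric term keeps the mapping monotone during the removal. This term is not tridiagonal, so it too must be switched on by the later blocks.

*Proof.* **The matrices.** Put $m=\lambda^2$, $p=\lceil N/m\rceil$ and $D=p(m+1)+1$. Then $N+1\le D\le2N$. Write

$$x=(\xi_0,x_1,\xi_1,x_2,\dots,x_p,\xi_p),$$

with *joints* $\xi_i\in\mathbb R$ and *blocks* $x_i\in\mathbb R^m$. Let $S$ be the $D\times D$ matrix with $S_{j,j+1}=1$ and $S_{j+1,j}=-1$ whenever position $j$ or $j+1$ is a joint, and with all other entries zero. It is skew-symmetric, and $\|S\|\le2$.

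On $\mathbb R^m$ define the skew-symmetric matrix $J$, the symmetric matrix $A$ and the projector $Q$ by

$$(Jy)_{(j)}=y_{(j+1)}-y_{(j-1)},\qquad y^TAy=\sum_{j=1}^{m-1}(y_{(j+1)}-y_{(j)})^2,\qquad Q=I-\mathbf 1\mathbf 1^T/m,$$

where $y_{(0)}=y_{(m+1)}=0$. Both $J$ and $A$ are tridiagonal, with $\|J\|\le2$, $\|A\|\le4$, $J\mathbf 1=\mathbf e_1-\mathbf e_m$ and $A\mathbf 1=0$. Moreover,

$$\lambda\|J-QJQ\|\le3,\qquad y^TAy\ge m^{-2}\|Qy\|^2. \tag{15}$$

The first inequality follows from $J-QJQ=J(I-Q)+(I-Q)JQ$ and $\|J(I-Q)\|=\sqrt2/\lambda$. The second holds because each coordinate of $Qy$ is bounded in absolute value by $\sum_{j=1}^{m-1}|y_{(j+1)}-y_{(j)}|\le(m\,y^TAy)^{1/2}$.

**The mapping.** Let $\alpha=1/80$ and $t_*=2\lambda\exp(\lambda/\alpha)$. Define

$$\chi(t)=\begin{cases}1,&0\le t\le2\lambda,\\1-(\alpha/\lambda)\ln\bigl(t/(2\lambda)\bigr),&2\lambda\le t\le t_*,\\0,&t\ge t_*,\end{cases}$$

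and

$$t_i=\|x_i\|,\qquad z_i=\chi(t_i)Qx_i,\qquad\zeta_i=\|z_i\|/t_*\in[0,1],\qquad s_i=1+\sum_{j>i}\zeta_j^2. \tag{16}$$

For $s>0$ put

$$g(s)=\min\{1,m^{-2}s^\alpha\},\qquad\psi(s)=\min\{\lambda,\max\{0,\ln(m^{-2}s^\alpha)\}\},$$

$$W(s)=\lambda J-\psi(s)QJQ+(g(s)-m^{-2})Q. \tag{17}$$

Then $W(1)=\lambda J$, and $\psi(s)=\lambda$ for $s\ge s_*:=(m^2\exp\lambda)^{1/\alpha}$. Finally, let $y_i=(1-\lambda/t_i)x_i$ if $t_i>\lambda$, and $y_i=0$ otherwise. We define

$$H(x)=Sx-\mathbf e_1+\Phi(x),\qquad\Phi_i(x)=\chi(t_i)W(s_i)x_i+Ax_i+2y_i, \tag{18}$$

where $\Phi$ has the blocks $\Phi_i$ and vanishes at the joints. This mapping is locally Lipschitz.

**The chain property.** Suppose that $x=\Pi_{k-1}x$. Then $Sx-\mathbf e_1\in\operatorname{range}\Pi_k$. A block lying within the first $k-1$ positions contributes only to those positions. For any other block $i$, all later blocks of $x$ vanish. Hence $s_i=1$, and $\Phi_i(x)$ is a tridiagonal matrix applied to $x_i$. Thus $H(x)\in\operatorname{range}\Pi_k$.

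**Proof of (c).** Let $w$ have all joints equal to $\lambda$ and all blocks equal to $\mathbf 1$. Then $\|w\|^2=(2p+1)\lambda^2\le3N$. At $w$ we have $t_i=\lambda$, $z_i=y_i=0$ and $s_i=1$. So $\Phi_i(w)=\lambda(\mathbf e_1-\mathbf e_m)$, which cancels the $i$th block of $Sw$. At the joints, $Sw$ has the entries $1,0,\dots,0,-1$. Hence $H(w)=-\mathbf e_D$.

**Proof of (b).** We have

$$\chi(t_i)W(s_i)x_i=\chi(t_i)\lambda(J-QJQ)x_i+(g(s_i)-m^{-2})z_i+(\lambda-\psi(s_i))QJz_i.$$

By (15), the first two terms together have norm at most $4\|x_i\|$. The last term vanishes unless $s_i<s_*$. These indices form a final segment $i\ge i_0$, and

$$\sum_{i\ge i_0}\zeta_i^2=s_{i_0}-1+\zeta_{i_0}^2<s_*.$$

Adding the remaining terms of (18), we get

$$\|H(x)\|\le12\|x\|+1+2\lambda t_*\sqrt{s_*}.$$

Since $\lambda^2\le\exp\lambda$,

$$2t_*^2s_*=8\lambda^{322}\exp(240\lambda)\le\exp(403\lambda)\le p.$$

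Therefore $2\lambda t_*\sqrt{s_*}\le\lambda\sqrt{2p}\le\|w\|$, and (b) follows.

**Proof of (a).** Let $x$ move along a line with velocity $h$, and denote derivatives along the line by a dot. The scalar functions $\chi$, $g$, $\psi$ and $\max\{0,1-\lambda/t\}$ are piecewise smooth, and a Lipschitz function has derivative zero almost everywhere on each of its level sets. So the chain rule holds almost everywhere on the line, if derivatives at break points are read as zero. It suffices to prove $0\le h^T\dot H\le14\|h\|^2$ almost everywhere.

We have $t|\chi'(t)|\le\alpha/\lambda$. Since $\psi$ varies only where $g=1$, we also have, for $s\ge1$,

$$\|W(s)\|\le5\lambda,\qquad W'(s)=QW'(s)Q,\qquad\|W'(s)\|\le2\alpha g(s)/s. \tag{19}$$

Write $g_i=g(s_i)\in[m^{-2},1]$. The matrices $S$, $J$ and $QJQ$ are skew-symmetric, so

$$h^T\dot H=\sum_iE_i+\sum_i\chi'(t_i)\,\dot t_i\,h_i^TW(s_i)x_i+\sum_i\dot s_i\,h_i^TW'(s_i)z_i, \tag{20}$$

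where

$$E_i=\chi(t_i)(g_i-m^{-2})\|Qh_i\|^2+h_i^TAh_i+2h_i^T\dot y_i.$$

For $t_i\le\lambda$ we have $\dot y_i=0$. For $t_i>\lambda$, differentiation gives $(1-\lambda/t_i)\|h_i\|^2\le h_i^T\dot y_i\le\|h_i\|^2$. Hence $0\le E_i\le7\|h_i\|^2$. We distinguish two cases.

- If $t_i\le2\lambda$, then $\dot z_i=Qh_i$, and $E_i\ge g_i\|Qh_i\|^2$ by (15).
- If $t_i>2\lambda$, then $\|\dot z_i\|\le2\|h_i\|$ and $E_i\ge\|h_i\|^2$.

In both cases

$$g_i\|Qh_i\|^2\le E_i,\qquad g_i\|\dot z_i\|^2\le4E_i. \tag{21}$$

The $i$th term of the second sum in (20) vanishes unless $t_i>2\lambda$. In that case its absolute value is at most $5\alpha\|h_i\|^2\le5\alpha E_i$.

For the third sum, (16), (19) and (21) give

$$|\dot s_i|\le\frac4{t_*}\sum_{j>i}\zeta_j\sqrt{E_j/g_j},\qquad|h_i^TW'(s_i)z_i|\le\frac{2\alpha t_*\zeta_i}{s_i}\sqrt{g_iE_i}.$$

For $i<j$ we have $s_i\ge s_j$, and so $g_i/g_j\le(s_i/s_j)^\alpha\le(s_i/s_j)^{1/2}$. By Lemma 2, the absolute value of the third sum is at most

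$$8\alpha\sum_{i<j}\zeta_i\zeta_js_i^{-3/4}s_j^{-1/4}\sqrt{E_iE_j}\le72\alpha\sum_iE_i.$$

Since $77\alpha<1$, we conclude that $0\le h^T\dot H\le2\sum_iE_i\le14\|h\|^2$.

**Proof of (d).** Let $\|h\|=1$. The terms of $\dot H$ without a factor $\dot s_i$ have total norm at most $2+5\lambda+5\alpha+4+2$. Test the remaining terms with a unit vector $h'$, and put $b_i^2=\|h_i\|^2+\|h'_i\|^2$. From $\|\dot z_j\|\le2\|h_j\|$, (19) and Lemma 2,

$$\sum_i|\dot s_i\,(h_i')^TW'(s_i)z_i|\le8\alpha\sum_{i<j}\zeta_i\zeta_js_i^{-1}b_ib_j\le144\alpha<2.$$

Thus $\|\dot H\|\le5\lambda+11\le14\lambda$. □

## 5. Lower Bounds for All Methods

A *method with $N$ evaluations* knows $\Omega$, $R$, $\ell$ and $M$. It evaluates $F$ at points $u^1,\dots,u^N\in\mathbb R^n$ and returns a point $u^{N+1}\in\Omega$. Each point may depend in any way on the earlier values. In a randomized method the points are measurable functions of these values and of a random seed.

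**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\Omega=B$, $0<\ell\le M$ and $N\ge2$.*

(a) *If $n\ge3N+1$, then for every deterministic method with $N$ evaluations there is an $F\in\mathcal F(\ell,M)$ with*

$$\operatorname{Gap}(u^{N+1})\ge c\,(M+\ell\ln N)R^2/N.$$

(b) *If $n$ is sufficiently large in terms of $N,R,\ell,M$, then for every randomized method with $N$ evaluations there is an $F\in\mathcal F(\ell,M)$ for which the expected gap satisfies the same inequality.*

*By (5), the corresponding bounds for $\operatorname{Res}$ hold with $R/2$ in place of $R^2$.*

*Proof.* We first obtain a chain $H$ on $\mathbb R^D$, with $N+1\le D\le2N$, and a vector $w$ such that

$$H\in\mathcal F(\ell/2,M/2),\qquad\|w\|=R,\qquad H(w)=-\sigma\mathbf e_D,\qquad\sigma>0,\quad w_{(D)}>0, \tag{22}$$

and such that $\Gamma:=\sigma w_{(D)}$ is large. There are two candidates. In each we start from a pair $H_0,w_0$ and put $\kappa=R/\|w_0\|$ and $w=\kappa w_0$.

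The first is the classical affine chain $H_0(x)=Jx-\mathbf e_1$, with $J$ of order $N+1$ and $w_0=\mathbf 1$. The mapping $H(x)=(M/6)\kappa H_0(x/\kappa)$ satisfies (22) with $\Gamma=MR^2/(6(N+1))$.

The second exists when $\lambda=\lfloor(\ln N)/404\rfloor\ge2$. Take $H_0,w_0$ from Theorem 3. The mapping $H(x)=(\ell/28)\kappa H_0(x/\kappa)$ satisfies (22) with $\Gamma\ge\ell\lambda R^2/(84N)$.

If $\lambda<2$, then $\ell\ln N\le808M$. So in every case one of the candidates has $\Gamma\ge4c(M+\ell\ln N)R^2/N$ with an absolute constant $c>0$. We fix that candidate.

(a) We choose the orthonormal columns $U_1,\dots,U_D$ of an $n\times D$ matrix $U$ while the method runs. When $u^k$ is presented, choose $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to $u^1,\dots,u^k$, and answer $UH(\Pi_{k-1}U^Tu^k)$. By the chain property, this involves only $U_1,\dots,U_k$. At the end choose the remaining columns orthogonal to $u^1,\dots,u^{N+1}$. All this is possible because $n\ge D+N+1$.

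Then $U^Tu^k=\Pi_{k-1}U^Tu^k$ for all $k\le N+1$. So the answers are the values of $F(u)=UH(U^Tu)$, which belongs to $\mathcal F(\ell,M)$. Since $Uw\in B$,

$$\operatorname{Gap}(u^{N+1})\ge F(Uw)^T(u^{N+1}-Uw)=\sigma(w_{(D)}-U_D^Tu^{N+1})=\Gamma.$$

(b) We modify the chain so that it ignores small trailing coordinates and distant points. Let $0<\eta<1$ and $\tau=\exp(-1/\eta)$. Let $\omega(t)$ be $0$ on $[0,\tau]$, $1+\eta\ln t$ on $[\tau,1]$, and $1$ on $[1,\infty]$. Denote

$$H^k(x)=\Pi_kH(\Pi_kx),\qquad\nu_k(x)=\max_{j\ge k}|x_{(j)}|/w_{(D)}.$$

Put $\omega_0=1$, $\omega_D=0$, and $\omega_k=\omega(\nu_k(x))$ for $0<k<D$. Define

$$\widehat H=\sum_{k=1}^D(\omega_{k-1}-\omega_k)H^k=H^1+\sum_{k=1}^{D-1}\omega_k(H^{k+1}-H^k). \tag{23}$$

At each point this is a convex combination of the mappings $H^k\in\mathcal F(\ell/2,M/2)$. Also $\widehat H(w)=H(w)$, because $\nu_k(w)\ge1$ for all $k$. Coordinates of absolute value at most $\tau w_{(D)}$ do not affect the weights. Hence

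$$\nu_k(x)\le\tau\quad\Longrightarrow\quad\widehat H(x)=\Pi_k\widehat H(\Pi_kx). \tag{24}$$

For a matrix $U$ with orthonormal columns, consider

$$F_U(u)=\omega(R/\|u\|)\,U\widehat H(U^Tu)+C\eta\,u. \tag{25}$$

We claim that $F_U\in\mathcal F(\ell,M)$ for small $\eta$, with a constant $C$ that depends only on $H$ and $R$. Let $L_H$ be the Lipschitz constant of $H$, and differentiate along a line with velocity $h$. By the chain property, $H^{k+1}$ and $H^k$ agree at $\Pi_{k-1}x$. So

$$\|H^{k+1}(x)-H^k(x)\|\le2L_H\sqrt D\,w_{(D)}\nu_k(x).$$

Since $t\omega'(t)\le\eta$, the terms containing some $\dot\omega_k$ have total norm at most $2L_HD^{3/2}\eta\|h\|$. The derivative of $\omega(R/\|u\|)$ vanishes on $B$. Outside $B$ it is at most $\eta\|h\|/\|u\|$ in absolute value, while $\|\widehat H(U^Tu)\|\le(\|H(0)\|/R+L_H)\|u\|$. With

$$C=2L_HD^{3/2}+\|H(0)\|/R+L_H$$

we therefore have $0\le h^T\dot F_U\le(\ell/2+2C\eta)\|h\|^2$, and $\|F_U\|\le(M/2+C\eta)R$ on $B$. Fix $\eta$ so small that $2C\eta\le\ell/2$ and $\tau\Gamma+2C\eta R^2\le\Gamma/2$. This proves the claim.

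Now let $U$ be uniformly distributed and independent of the seed. Consider an auxiliary run in which the $k$th answer is computed from (25) with $\Pi_k\widehat H(\Pi_kU^Tu^k)$ in place of $\widehat H(U^Tu^k)$. This answer involves only $U_1,\dots,U_k$. So in this run $u^k$ is a function of the seed and of $U_1,\dots,U_{k-1}$. Given these, each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality,

$$\operatorname{Prob}\bigl\{\exists k\le N+1:\ \|u^k\|\le R/\tau,\ \nu_k(U^Tu^k)>\tau\bigr\}\le\frac{(N+1)DR^2}{\tau^4w_{(D)}^2(n-N)}.$$

For large $n$ this is at most $\frac12$.

Outside this event every auxiliary answer equals $F_U(u^k)$. Indeed, either (24) applies, or $\|u^k\|>R/\tau$ and both equal $C\eta u^k$. The auxiliary run is then the true run on $F_U$. Moreover, $u^{N+1}\in B$ gives $|U_D^Tu^{N+1}|\le\tau w_{(D)}$, and so

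$$\operatorname{Gap}(u^{N+1})\ge F_U(Uw)^T(u^{N+1}-Uw)\ge(1-\tau)\Gamma-2C\eta R^2\ge\Gamma/2.$$

The gap is nonnegative, so its expectation over $U$ and the seed is at least $\Gamma/4$. For some fixed $U$ the expectation over the seed is therefore at least $\Gamma/4$. □

Theorems 1, 2 and 4 give the orders stated in the Introduction. The same proofs show what a Lipschitz constant adds to (2) and (3).

**Corollary 1.** *Let $0<\ell\le M\le\Lambda$, $N\ge2$, $\Omega=B$, and let $n$ be sufficiently large. On the $\Lambda$-Lipschitz mappings in $\mathcal F(\ell,M)$, the optimal worst-case gap of deterministic or randomized methods with $N$ evaluations is, up to absolute constant factors,*

$$\min\{\Lambda,\ M+\ell\ln N\}\,R^2/N.$$

*Proof.* The proof of Theorem 2 also holds with $\Lambda$ in place of $L(r)$. With (5), this gives the upper bound.

For the lower bound use $\lambda=\lfloor\min\{(\ln N)/404,\Lambda/\ell\}\rfloor$ in the proof of Theorem 4. The minimum in the statement is at most $M+404\ell(\lambda+1)$, so one of the two candidates again has $\Gamma$ of the required order. Their Lipschitz constants are at most $M/3$ and, by Theorem 3(d), $\ell\lambda/2$. Both are at most $\Lambda/2$, and the passage to $F_U$ adds at most $2C\eta\le\Lambda/2$. □

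## 6. Relationship to Some Earlier Results

For Lipschitz mappings, a gap of order $1/N$ is attained by Nemirovski's prox-method [8] and, as Cai, Gu and He [1] showed, by averaged PC methods. The same order for the residual is due to Yoon and Ryu [16]. The scheme (13) and its potential $V_k$ come from Lee and Kim [7] and, with constraints, from Cai, Oikonomou and Zheng [2]. Section 3 combines these arguments with Lemma 1. Once that lemma is available, the methods for Hölder continuous operators in [14] could also be used for the gap.

The phenomenon behind Lemma 1 is classical in analysis. John [5] studied how far a rotation can vary when the strain is bounded. Reimann [12] showed that vector fields generating quasiconformal flows satisfy Zygmund's condition, of which (6) is a form. The logarithmic rotation in Section 3 is the standard example in that theory, and its coordinatewise version appears in the construction of Kalton and Peck [6]. Such examples show that (2) does not imply Lipschitz continuity. They do not show that the problem becomes harder, since a method is free to choose where it evaluates $F$.

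The lower bounds of order $1/N$ in [9] and [11] use affine mappings. An affine mapping that satisfies (3) has Lipschitz constant at most $M$, so no affine example can produce the logarithm. The new ingredient is the chain of Theorem 3, in which the later blocks control the coefficients of the earlier ones and Lemma 2 preserves monotonicity. The outcome differs from that for another relaxation, the $(L_0,L_1)$-Lipschitz condition, under which the dependence on the accuracy $\varepsilon$ remains of order $1/\varepsilon$ [13].

The adaptive rotation in Theorem 4(a) is the usual resisting oracle [9], and the random rotation in Theorem 4(b) follows [15] and [3]. Monotone chains that ignore small coordinates and become a known mapping far from the origin are also used in [10]. Formulas (23) and (25) give these properties to any monotone chain, at the price of a very large dimension.

At the end of [4], He points to the freedom of choosing the matrix $G$ and of letting the iterates leave $\Omega$. Theorem 4 allows both. On $\mathcal F(\ell,M)$ and a ball of high dimension, no use of this freedom improves on the order of the gap that Theorem 1 attains with $G=I$ and $\beta=1/L$.

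Our constants are far from sharp, and the nonlinear chain is used only for very large $N$, so the result concerns the order of the error. We have not determined the optimal order when $\ell$ is much larger than $M$. Nor have we shown that the logarithm is needed when $F$ comes from a convex-concave saddle function.
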